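# The Price of Nesting Characteristic Sets of Reviews

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A characteristic set is a small set of reviews whose opinion frequencies approximate those of a whole corpus. Ranked lists and greedy algorithms produce *nested* characteristic sets, in which each summary extends the previous one. We determine the worst-case cost of this restriction. For every budget $k$, we ask for a prefix whose error is within a factor $\alpha$ of the best error achievable with at most $k$ reviews, and we measure the ratio of its length to $k$.

For $n$ reviews, $m$ opinions, fixed $\alpha\ge1$ and a fixed number $r$ of available rankings, the worst-case ratio is
$$\min\{n^{1/(r+1)},\ m^{m/2}\}^{1+o(1)}.$$
For corpora of unrestricted size and fixed $r\ge2$, we sharpen this to $(\sqrt m/2)^m2^{o(m)}$. The sharper estimate also holds for one ranking if the corpus has $2^{o(m)}$ distinct reviews. The lower bounds need no complexity assumption. They rest on a construction of 0/1 linear systems whose smallest nonzero integer solution is within a subexponential factor of Hadamard's determinant bound.

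**Categories and Subject Descriptors:** H.3.3 [Information Search and Retrieval]; G.2.1 [Combinatorics]

## 1. INTRODUCTION

A review site rarely knows how many reviews a visitor will read. It therefore prepares a ranked list, and each visitor reads a prefix. Ideally, one list would offer a faithful picture of the product at every level of patience.

Lappas, Crovella and Terzi [11] formalized faithfulness through the CHARACTERISTIC-REVIEW SELECTION (CRS) problem, which asks for at most $k$ reviews whose opinion frequencies are closest to those of the corpus. Their `Greedy` algorithm produces a ranking, whereas their `Integer-Regression` algorithm starts afresh for each $k$. In their experiments the latter does slightly better as $k$ grows. They attribute this to the fact that `Greedy` must keep its earlier choices.

This explanation leaves a question open: *could a better ranking compete with the best set of every size?* The NP-hardness results of [11] do not answer it, since they concern the computation of a single set. For clustering, the analogous question has a positive answer: one ordering of the facilities matches the optimal $k$-median cost with its first $4k$ elements, for every $k$ [4].

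In this paper, we show that CRS behaves very differently. We call the factor by which prefixes must exceed the budget the *stretch*. Its worst-case value is governed by Hadamard's bound on the determinant of an $m\times m$ matrix of zeros and ones,
$$H_m=\frac{(m+1)^{(m+1)/2}}{2^m}.$$
For large $m$, we construct corpora on which any $r$ rankings need stretch $H_m2^{-m^{0.53}}/(2r+1)$, whatever error factor $\alpha$ is fixed in advance. With at most three opinions per review and fixed $r$ and $\alpha$, the stretch can still be $\Omega(n^{1/(r+1)}/\log^2n)$.

We complement these examples with upper bounds for $\alpha=1$. Two rankings always achieve stretch $O(m^3H_m)$, and $r$ rankings always achieve $n^{1/(r+1)}$. A single ranking, computable in polynomial time, achieves $O(m^3H_mT)$, where $T\le2^m$ is the number of distinct reviews. In contrast, `Greedy` can need stretch proportional to $n$ with only two opinions.

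**Roadmap:** Section 2 discusses related work. Section 3 defines the problem and proves the lower bounds. Section 4 analyzes algorithms, Section 5 compares the bounds, and Section 6 concludes.

## 2. RELATED WORK

We know of no earlier bounds on the stretch of nested characteristic sets. Our question and methods draw on three lines of work.

**Selection and Herding:** Lappas *et al.* [11] prove that CRS with an arbitrary target is NP-hard to approximate, and Kirk [10] proves NP-hardness for kernel discrepancies. Nested approximations of a mean are studied under the name of herding [3, 16]. The Steinitz lemma [7] gives a ranking whose prefix of length $t$ has squared error at most $m^3/t^2$. Such guarantees are additive. They do not compare a prefix with the optimum of the given instance, which can be far smaller.

**Incremental Optimization:** Mettu and Plaxton [12] introduced nested solutions for $k$-median. Our stretch adapts the size-competitive ratio of Chrobak *et al.* [4]. Their upper bound takes unions of optimal solutions, which works because an extra facility never hurts. An extra review can hurt, and our lower bounds exploit this. Our polynomial-time upper bound follows the solve-then-round outline of `Integer-Regression`, with Tijdeman's apportionment sequence [17] as the rounding rule.

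**Zero-One Systems with Large Solutions:** Building on Håstad [9], Alon and Vũ [1] constructed 0/1 matrices whose inverses have entries of size $m^{m/2}2^{-2m-o(m)}$. These give homogeneous systems whose smallest nonzero integer solution has size at least $H_m2^{-m-o(m)}$. Our Lemma 2 removes the factor $2^{-m}$ for integer solutions, by a different method. It uses Odlyzko's subspace bound [14] and a standard sieve for coprime values [5, 6]. Controlling the rank of a random matrix modulo all primes is also the theme of Nguyen and Wood [13]. Uniformly random matrices have determinants exponentially below $H_m$, so we perturb a Hadamard matrix instead.

## 3. PROBLEM DEFINITION

We first fix notation, then state the problem and prove the lower bounds.

### 3.1 Preliminaries

As in [11], a review is a subset of $m$ opinions, viewed as a vector in $\{0,1\}^m$. A corpus $\mathcal R$ is a multiset of $n$ reviews. The *opinion vector* $\pi(\mathcal S)$ of a nonempty $\mathcal S\subseteq\mathcal R$ is its mean. The target is always $\tau=\pi(\mathcal R)$. With $\|\cdot\|$ the Euclidean norm, put
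$$\mathrm{err}(\mathcal S)=\|\pi(\mathcal S)-\tau\|^2,\qquad \mathrm{OPT}_k=\min_{1\le|\mathcal S|\le k}\mathrm{err}(\mathcal S).$$

The *lift* of $v\in\mathbb R^m$ is $\hat v=(1,v)$. The determinant of the lifts of any $m+1$ reviews is at most $H_m$ in absolute value. Indeed, row operations turn their matrix into a $\pm1$ matrix while multiplying the determinant by $\pm2^m$, and Hadamard's inequality applies. Taking one review to be empty gives the same bound for every $m\times m$ matrix of zeros and ones. Note that $1\le H_m/H_{m-1}\le\sqrt{m+1}$.

We say that a 0/1 matrix $M$ has *period* $q\geq1$ if the integer solutions of $My=0$ are exactly the integer multiples of one vector $x$ with $\|x\|_\infty=q$. By Cramer's rule, $q\le H_m$ if $M$ has at most $m$ rows.

### 3.2 The NESTED-CRS problem

A *ranking* is an ordering of $\mathcal R$. Fix $\alpha\ge1$. A nonempty set $\mathcal S$ *serves* the budget $k$ if $\mathrm{err}(\mathcal S)\le\alpha\,\mathrm{OPT}_k$. The *$\alpha$-stretch* of a family of rankings is the least $c$ such that every $k\in\{1,\dots,n\}$ is served by a prefix, of length at most $ck$, of one of the rankings. It lies between $1$ and $n$, because $\mathrm{err}(\mathcal R)=0$.

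**PROBLEM 1 (NESTED-CRS).** *Given a corpus $\mathcal R$, an integer $r\ge1$ and a factor $\alpha\ge1$, find $r$ rankings of minimum $\alpha$-stretch.*

The *price of nesting*, $\mathrm{price}_{r,\alpha}(m,n)$, is the supremum of this minimum over corpora with at most $m$ opinions and at most $n$ reviews. We allow $n=\infty$.

Our first lemma turns a large period into a large price. It creates $r+1$ increasing budgets that require *decreasing* numbers of copies of one review.

**LEMMA 1.** *Let $M$ be a 0/1 matrix with at most $m-1$ rows and period $q>2r+1$. For every $\alpha\ge1$, there is a corpus with $m$ opinions and at most*
$$10rm\,\bigl(6\sqrt\alpha\,m^{3/2}q\bigr)^{r+1}$$
*reviews on which any $r$ rankings have $\alpha$-stretch at least $q/(2r+1)$. The corpus consists of copies of the columns of $M$, of one single-opinion review, and of the empty review.*

PROOF. Since its kernel is one-dimensional, $M$ has at most $m$ columns. Pad it with zero rows to $m-1$ rows. Then add a last row and a last column whose only nonzero entry is a 1 at their intersection. We keep the name $M$, and the period is unchanged.

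Let $x$ generate the integer kernel. After reordering the original columns and possibly negating $x$, we may assume $x_1=q$. Call the first column $U$. Let $w=M\mathbf 1$, so that $w_m=1$ and $\|w\|\le m^{3/2}$.

*Building blocks.* Put $L=2(m+1)$. Call an integer triple $(k,g,a)$ *admissible* if
$$0\le a\le g,\qquad a\equiv g\pmod q,\qquad k\ge Lg.$$
For such a triple, the vector
$$y=g\mathbf 1-\frac{g-a}{q}\,x$$
has integer entries in $[0,2g]$, whose sum is at most $Lg\le k$. It satisfies $y_1=a$ and $My=gw$.

Let $\mathcal C(k,g,a)$ consist of $y_i$ copies of column $i$, for each $i$, together with enough empty reviews to reach size $k$. Its reviews sum to $gw$, and it has $a$ copies of $U$. All its multiplicities are linear functions of the triple.

*The corpus.* Put $N=q\lceil4\sqrt\alpha\,m^{3/2}\rceil$. Start from $(g_{-1},h_{-1})=(2r+2,1)$ and $(g_0,h_0)=(2r+1,1)$. For $0\le j\le r$, define
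$$(g_{j+1},h_{j+1})=N_j\,(g_j,h_j)-(g_{j-1},h_{j-1}),$$
where $N_j=N+2$ for $j<r$ and $N_r=N+3$. Let $k_j=Lg_j+h_j$. Let $a_j=2r+1-j$ for $j\le r$, and let $a_{r+1}=2r+1$. Induction gives three facts.

1. Each sequence $s\in\{g,h,k\}$ is positive and satisfies $Ns_j\le s_{j+1}\le(N+3)s_j$ for $0\le j\le r$. This follows from the invariant $s_{j-1}\le2s_j$.
2. We have $g_jk_{j+1}-g_{j+1}k_j=1$. This holds for $j=-1$, and the recurrence preserves it. In particular, $\gcd(g_j,k_j)=1$.
3. We have $g_j\equiv a_j\pmod q$. This follows from $2a_j-a_{j-1}=a_{j+1}$ for $j<r$, and from $3a_r-a_{r-1}=2r+1$.

For $0\le j\le r+1$ the triple $(k_j,g_j,a_j)$ is admissible. Let $\mathcal C_j$ be its multiset, and take $\mathcal R=\mathcal C_{r+1}$. This corpus has $2r+1$ copies of $U$. Its size is at most $k_0(N+3)^{r+1}$, which is within the stated bound.

For $0\le j\le r$, the difference between the triples with indices $r+1$ and $j$ is also admissible. By linearity, $\mathcal C_j\subseteq\mathcal R$. Since $\pi(\mathcal C_j)=(g_j/k_j)w$, Facts 1 and 2 give
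$$\sqrt{\mathrm{OPT}_{k_j}}\le\|\pi(\mathcal C_j)-\tau\|=\|w\|\sum_{i=j}^{r}\frac1{k_ik_{i+1}}\le\frac{2\|w\|}{Nk_j^2}\le\frac1{2\sqrt\alpha\,qk_j^2}.\tag{1}$$

*Sets that serve $k_j$.* Let $0\le j\le r$. Suppose that $\mathcal S$ serves $k_j$ and has size $t<qk_j/(2r+1)$. By (1) and the triangle inequality,
$$\|\pi(\mathcal S)-\pi(\mathcal C_j)\|\le\frac1{qk_j^2}<\frac1{tk_j}.$$
Every coordinate of this difference is an integer multiple of $1/(tk_j)$, so the difference is zero.

The last opinion therefore occurs $tg_j/k_j$ times in $\mathcal S$. By Fact 2, $t=ik_j$ for an integer $i$ with $1\le i<q/(2r+1)$.

Let $y$ count the copies of each column in $\mathcal S$. Then $My=ig_jw=M(ig_j\mathbf 1)$, so $y-ig_j\mathbf 1$ is an integer multiple of $x$. Hence
$$y_1\equiv ig_j\equiv ia_j\pmod q.$$
Both $y_1$ and $ia_j$ lie in $[0,q)$, so they are equal. Since $y_1\le2r+1$ and $a_j\ge r+1$, we must have $i=1$. Thus $\mathcal S$ has exactly $k_j$ reviews, of which exactly $a_j$ are copies of $U$.

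As $j$ runs from $0$ to $r$, the size $k_j$ increases and $a_j$ decreases. Two such sets for different values of $j$ therefore cannot be prefixes of the same ranking. With $r$ rankings, one of the $r+1$ budgets needs a prefix of length at least $qk_j/(2r+1)$. □

A simple matrix already gives strong bounds for short reviews.

**COROLLARY 1.** *Fix $r$ and $\alpha$. Among corpora with at most three opinions per review, the price of nesting is $\Omega(2^{m/3})$ when the corpus size is unrestricted. With at most $n$ reviews it is $\Omega(n^{1/(r+1)}/\log^2n)$, and $O(\log n)$ opinions suffice for this.*

PROOF. For $0\le i<\ell$, take the equations
$$u_i+c_i=0,\qquad u_i'+c_i=0,\qquad u_i+u_i'+u_{i+1}=0.$$
Each variable occurs at most three times. The solutions satisfy $u_i'=-c_i=u_i=(-2)^iu_0$, so the period is $2^\ell$. Apply Lemma 1 with $3\ell+1$ opinions. For the first claim take $\ell=\lfloor(m-1)/3\rfloor$. For the second, take the largest $\ell$ for which the size bound of the lemma is at most $n$. □

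### 3.3 Matrices of nearly maximal period

A large determinant does not by itself give a large period, because the minors in Cramer's rule may share a huge factor. This happens for Hadamard matrices. We remove the common factor while retaining most of the determinant.

**LEMMA 2.** *For every sufficiently large $m$, some 0/1 matrix with at most $m-1$ rows has period at least $H_m2^{-m^{0.53}}$.*

PROOF. Hadamard matrices of order $2(p+1)$ exist for all odd primes $p$ [15]. For large $y$, the interval $[y-y^{0.525},y]$ contains a prime [2]. We can therefore choose a Hadamard order $d+1$ with
$$m^{0.525}\le m-d=O(m^{0.525}).$$
Put $\rho=\lceil2\sqrt d\rceil$ and $\varepsilon=2\ln d/\sqrt d$.

We use the following observation [14]. Suppose a random vector over $\mathbb F_p$ has independent coordinates, each of which takes any given value with probability at most $\theta$. Then it lies in a given subspace of codimension $c$ with probability at most $\theta^c$. The reason is that, on the subspace, some $c$ coordinates are determined by the others.

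**Step 1: a large determinant with small corank modulo every prime.** Normalize the Hadamard matrix so that its first row and column are all ones. Delete them, and replace $1$ by $0$ and $-1$ by $1$. The resulting $d\times d$ matrix $A_0$ has $|\det A_0|=H_d$, and all its row sums are $(d+1)/2$.

Obtain $A$ by flipping each entry of $A_0$ independently with probability $\varepsilon$. With $J$ the all-ones matrix,
$$\mathbb EA=(1-2\varepsilon)A_0+\varepsilon J=A_0\Bigl((1-2\varepsilon)I+\frac{2\varepsilon}{d+1}J\Bigr).$$
Independence gives $\mathbb E\det A=\det\mathbb EA$. Hence, for large $d$,
$$\mathbb E|\det A|\ge(1-2\varepsilon)^dH_d\ge d^{-5\sqrt d}H_d.\tag{2}$$

Call $A$ *bad* if $\det A\ne0$ and its rank modulo some prime $p$ is at most $d-\rho$. In that case $p^\rho$ divides $\det A$, by the Smith normal form. Since $|\det A|\le d^{d/2}$, we get $p\le d^{\sqrt d/4}$.

For a fixed $p$, rank at most $d-\rho$ requires some $\rho$ rows to lie in the span of the other $d-\rho$. By the observation, this has probability at most $d^\rho(1-\varepsilon)^{\rho^2}$. Therefore
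$$\Pr[A\text{ is bad}]\le d^{\sqrt d/4}\cdot d^{2\sqrt d+1}\cdot d^{-8\sqrt d}\le\tfrac12d^{-5\sqrt d}.$$
We always have $|\det A|\le H_d$. By (2), we can thus fix an $A$ that is not bad and satisfies
$$|\det A|\ge\tfrac12d^{-5\sqrt d}H_d.\tag{3}$$

**Step 2: full row rank modulo every prime.** Append $8\rho$ independent uniform 0/1 columns to $A$. Only the primes dividing $\det A$ need attention, and there are $O(d\log d)$ of them.

Modulo each such prime, fewer than $\rho$ rank increases are needed. Until the rank is full, each new column increases it with conditional probability at least $1/2$. By Hoeffding's inequality, the failure probability for one prime is at most $e^{-9\rho/4}$. Some choice therefore succeeds for all primes.

We obtain a $d\times\nu$ matrix $M$, with $\nu=d+8\rho$, that has full row rank modulo every prime. By the Cauchy–Binet formula, its volume $\mathrm{vol}(M)=\sqrt{\det MM^{\mathsf T}}$ is at least $|\det A|$.

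**Step 3: reducing the kernel to a line.** Let $Q=2^b$ satisfy $d^4\le Q<2d^4$. We append rows with entries in $\{0,\dots,Q-1\}$ until $M$ has $\nu-1$ rows. Each new row will preserve full row rank modulo every prime and will not decrease the volume.

Suppose that $M$ currently has at most $\nu-2$ rows. Cramer's rule gives two independent integer kernel vectors with entries at most $(\nu Q)^\nu$ in absolute value. The integer points of the plane they span form a lattice, which has a basis $f,f'$ in their closed parallelogram. The entries of $f$ and $f'$ have $O(d\log d)$ bits. The two vectors are independent modulo every prime $p$: if $sf+s'f'\equiv0$, then $(sf+s'f')/p$ is in the lattice, so $p$ divides $s$ and $s'$.

Choose $v$ uniformly from $\{0,\dots,Q-1\}^\nu$. Let $E_p$ be the event that $p$ divides both $\langle f,v\rangle$ and $\langle f',v\rangle$. If $E_p$ fails, then $v$ is outside the row space of $M$ modulo $p$.

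Some $2\times2$ minor of $(f,f')$ is nonzero modulo $p$. Given the other coordinates of $v$, the event $E_p$ fixes the residues of the two corresponding coordinates. Hence
$$\Pr[E_p]\le(1/p+1/Q)^2.\tag{4}$$
Fix $j$ with $f_j\ne0$. We divide the primes into three classes.

- *Primes $p\le Q$.* By (4), these contribute at most $\sum_pp^{-2}+o(1)\le0.46+o(1)$.
- *Primes $p>Q$ dividing $f_j$.* There are $O(d\log d)$ of them, so by (4) they contribute $o(1)$.
- *Primes $p>Q$ not dividing $f_j$.* The linear form $F(v)=f_j\langle f',v\rangle-f_j'\langle f,v\rangle$ is nonzero and does not involve $v_j$. It vanishes with probability at most $1/Q$. Condition on all coordinates except $v_j$, and suppose $F(v)\ne0$. Then $E_p$ requires $p$ to be one of the $O(d\log d)$ prime factors of $F(v)$. For each of these, at most one value of $v_j$ makes $p$ divide $\langle f,v\rangle$. This class contributes $O(d\log d/Q)=o(1)$.

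Next, take a unit vector $\xi$ orthogonal to the rows of $M$. One of its coordinates has absolute value at least $\nu^{-1/2}$, so
$$\Pr[\,|\langle\xi,v\rangle|<1\,]\le(2\sqrt\nu+1)/Q=o(1).$$
Thus some $v$ avoids every $E_p$ and has distance at least 1 from the real row space. We append it. The volume is multiplied by this distance, so it does not decrease.

When $M$ has $\nu-1$ rows, let $x$ be its vector of signed maximal minors. Then $Mx=0$. No prime divides all entries of $x$, so $x$ generates the integer kernel. Moreover,
$$\|x\|=\mathrm{vol}(M)\ge|\det A|.\tag{5}$$

**Step 4: returning to zeros and ones.** Write each appended row as $v=\sum_{l=0}^{b-1}2^lv^{(l)}$ with 0/1 vectors $v^{(l)}$. Introduce new variables $u_l,u_l',c_l$ for $1\le l<b$, and replace the equation $\langle v,y\rangle=0$ by
$$u_l+c_l=0,\qquad u_l'+c_l=0\qquad(1\le l<b),$$
$$c_l+\langle v^{(l)},y\rangle+u_{l+1}+u_{l+1}'=0\qquad(0\le l<b),$$
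where $c_0$, $u_b$ and $u_b'$ stand for zero.

For $l\ge1$ these equations give $u_l=u_l'=-c_l=\langle v^{(l)},y\rangle+2u_{l+1}$. The equation for $l=0$ then reads $\langle v,y\rangle=0$. The new variables are integer linear functions of $y$, so the new integer kernel is generated by an extension of $x$.

The new matrix has 0/1 entries and at most $d+24\rho b=d+O(\sqrt d\log d)\le m-1$ rows. By (3) and (5), its period is at least
$$\frac{\|x\|}{\sqrt\nu}\ge H_d\,2^{-O(\sqrt d\log d)}\ge H_m\,2^{-O(m^{0.525}\log m)}\ge H_m\,2^{-m^{0.53}}.\qquad\square$$

**THEOREM 1.** *For every sufficiently large $m$, every $r\ge1$ and every $\alpha\ge1$, there is a corpus with $m$ opinions on which any $r$ rankings have $\alpha$-stretch at least*
$$\frac{H_m\,2^{-m^{0.53}}}{2r+1}.$$
*It has at most $m+2$ distinct reviews and at most $10rm(6\sqrt\alpha\,m^{3/2}H_m)^{r+1}$ reviews in total.*

PROOF. If the bound is at most 1, there is nothing to prove. Otherwise apply Lemma 1 to the matrix of Lemma 2, whose period is at most $H_m$. □

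Empty reviews can be avoided by adding one common opinion to all reviews, which changes no error. If a review may not both praise and criticize a feature, assign each opinion its own feature. The lower bounds then hold with $m$ counting features.

## 4. ALGORITHMS

We first show that `Greedy` has no stretch guarantee in terms of $m$ alone. We then give rankings that nearly meet the lower bounds. These achieve $\alpha=1$, and hence every $\alpha\ge1$.

### 4.1 The `Greedy` algorithm

`Greedy` [11] repeatedly appends the review that minimizes the error of the resulting prefix.

**OBSERVATION 1.** *For every odd $n\ge3$, there is a corpus with two opinions and $n$ reviews on which `Greedy` has $\alpha$-stretch at least $n/(2+2\sqrt\alpha)$.*

PROOF. Take $(n-1)/2$ copies each of $(0,0)$ and $(1,1)$, and one copy of $(1,0)$. Then $\tau=(\frac12+\frac1{2n},\frac12-\frac1{2n})$ and $\mathrm{OPT}_2\le1/(2n^2)$.

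`Greedy` starts with $(1,0)$, the unique review nearest to $\tau$. The two opinion frequencies in its prefix of length $t$ therefore differ by $1/t$, so that prefix has error at least $\frac12(1/t-1/n)^2$. Serving the budget 2 requires $t\ge n/(1+\sqrt\alpha)$. □

### 4.2 The `Quota` algorithm

Let $R_1,\dots,R_T$ be the distinct reviews, with multiplicities $n_1,\dots,n_T$. We use Tijdeman's theorem [17]: for $d\ge2$ positive weights $\lambda_i$ with sum 1, there is an infinite sequence of indices such that the number $y_i(t)$ of occurrences of $i$ among the first $t$ terms satisfies
$$|y_i(t)-t\lambda_i|\le1-\frac1{2d-2}\qquad\text{for all }i\text{ and }t.$$
An explicit rule generates the sequence efficiently. For $d=1$, the constant sequence has deviation zero.

**Algorithm 1: The `Quota` algorithm**

1. Write $(n_i/n)_{i\le T}$ as a convex combination of at most $T$ vertices of the polytope $\{\lambda\ge0:\sum_i\lambda_i\hat R_i=\hat\tau\}$.
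2. Let $\lambda$ be a vertex of largest weight in this combination.
3. Fill the first $\lfloor n/T\rfloor$ positions according to Tijdeman's sequence for the positive entries of $\lambda$.
4. Append the remaining reviews in any order.

Line 1 is the algorithmic form of Carathéodory's theorem [8], so `Quota` runs in polynomial time. Put $C_m=\lceil2(m+1)^3H_m\rceil$.

**THEOREM 2.** *For every $k\le n/(C_mT)$, the `Quota` ranking has a prefix of length at most $C_mk$ and error at most $\mathrm{OPT}_k$. Its 1-stretch is at most $C_mT\le2^mC_m$.*

PROOF. Since $\lambda$ is a vertex, the reviews in its support have linearly independent lifts. There are thus at most $m+1$ of them, and
$$|y_i(t)-t\lambda_i|\le1-\frac1{2m}.\tag{6}$$
The chosen vertex has weight at least $1/T$, so $\lambda_i\le Tn_i/n$. For $t\le n/T$, (6) gives $y_i(t)<n_i+1$. Line 3 therefore never runs out of copies. For the same values of $t$, the prefix $\mathcal P_t$ satisfies
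$$\sqrt{\mathrm{err}(\mathcal P_t)}=\frac1t\Bigl\|\sum_i(y_i(t)-t\lambda_i)R_i\Bigr\|\le\frac{(m+1)\sqrt m}{t}.\tag{7}$$

Fix $k\le n/(C_mT)$ and an optimal set $\mathcal S$, of size $s\le k$. Let $z$ be the sum of its lifts, and let $e=z-s\hat\tau$. The first coordinate of $e$ is zero, and $\|e\|=s\sqrt{\mathrm{OPT}_k}$. Put $\eta=1/(2m^{3/2}H_m)$.

If $\|e\|\ge\eta$, take $t=C_ms$. By (7), $\sqrt{\mathrm{err}(\mathcal P_t)}\le\eta/s\le\sqrt{\mathrm{OPT}_k}$.

Suppose instead that $\|e\|<\eta$. Extend the lifts in the support of $\lambda$ to a basis of $\mathbb R^{m+1}$, using lifts of 0/1 vectors. Let $B$ be the basis matrix, and let $\Delta=|\det B|\le H_m$. Index $\lambda$ and $y(t)$ by this basis, with zeros in the added positions.

The matrix $\Delta B^{-1}$ has integer entries of absolute value at most $H_m$. Hence $v=\Delta B^{-1}z$ is an integer vector, and
$$\|v-\Delta s\lambda\|_\infty=\|\Delta B^{-1}e\|_\infty\le H_m\sqrt m\,\|e\|<\frac1{2m}.$$
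By (6), the integer vectors $v$ and $y(\Delta s)$ differ by less than 1 in each coordinate, so they coincide. The lifts of $\mathcal P_{\Delta s}$ thus sum to $Bv=\Delta z$. This prefix has the same opinion vector as $\mathcal S$, and its length is at most $C_mk$.

Finally, every $k>n/(C_mT)$ is served by the whole corpus, whose size is less than $C_mTk$. □

### 4.3 Several rankings

The next bounds use optimal sets. They are existence statements, with no claim of efficiency.

**THEOREM 3.** *Every corpus has (a) $r$ rankings of 1-stretch at most $n^{1/(r+1)}$, and (b) two rankings of 1-stretch at most $\max\{C_m,2^m\}$.*

PROOF. (a) Put $c=n^{1/(r+1)}$. For $1\le j\le r$, begin ranking $j$ with an optimal set for the budget $\lfloor c^j\rfloor$. This set serves every integer $k\in[c^{j-1},c^j]$ and has size at most $ck$. The whole corpus does the same for $k\ge c^r$.

(b) The `Quota` ranking serves every $k\le n/(C_mT)$ and every $k\ge n/C_m$ within length $C_mk$. If any budgets remain, begin the second ranking with an optimal set for $\lfloor n/C_m\rfloor$. It serves each remaining $k$, and its size is at most $n/C_m<Tk\le2^mk$. □

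## 5. COMPARISON OF THE BOUNDS

We now combine the preceding results. The $o(\cdot)$ terms below may have either sign.

**COROLLARY 2.** *Fix $r\ge1$ and $\alpha\ge1$, and let $X=\min\{n^{1/(r+1)},m^{m/2}\}$. As $X\to\infty$,*
$$\mathrm{price}_{r,\alpha}(m,n)=X^{1+o(1)}.$$

PROOF. Theorems 2 and 3(a) give the upper bound, since $2^mC_m=m^{m/2+O(1)}$.

For the lower bound, let $\mu\le m$ be the largest number of opinions for which the size bound of Theorem 1 is at most $n$. Then $\mu\to\infty$, and the price is at least $\mu^{(1/2-o(1))\mu}$. If $\mu=m$, this suffices. Otherwise the size bound for $\mu+1$ exceeds $n$, which gives $n^{1/(r+1)}\le\mu^{(1/2+o(1))\mu}$. □

**COROLLARY 3.** *Let $2\le r\le2^{o(m)}$. Uniformly in $\alpha\ge1$,*
$$\mathrm{price}_{r,\alpha}(m,\infty)=\Bigl(\frac{\sqrt m}{2}\Bigr)^m2^{o(m)}.$$
*The same estimate holds for $r=1$ over corpora with at most $T(m)$ distinct reviews, whenever $m+2\le T(m)\le2^{o(m)}$.*

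PROOF. We have $H_m=\Theta(\sqrt m)\,(\sqrt m/2)^m$. Combine Theorem 1 with Theorem 3(b) for the first claim, and with Theorem 2 for the second. □

## 6. CONCLUSIONS

We have shown that keeping earlier choices, the limitation that Lappas *et al.* identified in `Greedy`, has a large worst-case cost for every ranking method. In terms of the corpus size alone, one ranking may need prefixes nearly $\sqrt n$ times longer than the budget. In terms of the number of opinions alone, the factor is $m^{(1/2+o(1))m}$. Both estimates are tight, and tolerating a fixed multiple of the optimal error changes neither.

These results concern error relative to the optimum. Our examples have very small optimal errors, so they do not conflict with the small absolute errors observed on real corpora.

One gap remains in the sharper estimate. For a single ranking and exponentially many distinct reviews, our bounds are $H_m2^{-o(m)}$ and $H_m2^{m+o(m)}$. We leave open whether the factor $2^m$ can be removed.
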